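# Deferred Rounding: Pathwidth Characterizes Low-Discrepancy Sampling of Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrepancy based gradient estimators couple $n$ samples so that their empirical frequencies stay close to the true probabilities. The underlying samplers assume independent coordinates. We determine which classes of dependence graphs allow a worst-case gain over independent sampling when every sample must keep its exact law. For every Markov random field with $q$ letters on a graph of pathwidth $w$, we couple $n$ exact samples so that all clique frequencies are within $2q^{w+1}/n$ of their means, almost surely. The bound does not depend on the number of variables or on the interaction strengths, and no statistic has more than twice its variance under independent sampling. Conversely, on any class of graphs of unbounded pathwidth and for every $n$, independent sampling minimizes the worst-case variance of a coordinate frequency over binary fields. In particular, there is no uniform gain on trees. The sampler needs the one-step conditional probabilities of the model. It gives unbiased Reinforce estimators, with almost sure error $O(1/n)$ for additive rewards on a known finite Markov chain.

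## 1 Introduction

Many learning problems require the gradient

$$\nabla_\theta\,\mathbb E_{x\sim p_\theta}[f(x)]=\mathbb E_{x\sim p_\theta}[f(x)\nabla_\theta\log p_\theta(x)]\tag{1}$$

for a discrete distribution $p_\theta$. Reinforce [19] replaces the right side by an average over $n$ samples.

Mulet Arabi, Flowers, Mauch and Cardinaux [14] observed that the leave-one-out estimator LOORF [9] differs from a rescaled Reinforce by a multiple of the *discrepancy* $\hat p-p$ between empirical and true frequencies. Their sampler, DBsample, reduces this discrepancy directly. They name one restriction on the distribution, which is that its coordinates be independent. This excludes Markov chains, hidden Markov models and other structured distributions.

For independent coordinates, stratifying each coordinate gives discrepancy at most $1/n$ in any dimension. We ask for which dependence structures such a rate survives. The natural guess is bounded treewidth, which makes inference and exact sampling tractable. This guess is wrong, and the answer is bounded *pathwidth*.

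Our contributions are:

- In Sec. 2.3 we introduce *deferred rounding*, a sampler with exact marginals for any distribution given by its one-step conditional probabilities. For every Markov chain on $m$ states, it keeps the empirical law within total variation distance $(m-1)/n$ of the true law at all times. No assumption on length or mixing is needed.
- In Sec. 2.4 we prove a dichotomy for binary Markov random fields on an arbitrary class of graphs. The optimal worst-case variance of a coordinate frequency is $O(1/n^2)$ if the class has bounded pathwidth. Otherwise it equals the independent value $1/(4n)$ for every $n$. We also show that the exponential dependence on pathwidth is necessary, and we determine the constant for forests up to a logarithmic factor.
- In Sec. 3 we derive guarantees for gradient estimation in log-linear models of bounded pathwidth and in finite Markov chains.

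## 2 Method

### 2.1 Background

Let $p$ be a distribution on $\mathcal A^d$, where $|\mathcal A|=q\ge2$. Subscripts on $x$ index samples, superscripts index coordinates, and $x^{1:t}$ is a prefix. Functions are only considered on prefixes of positive probability. We write $f_t=\mathbb E_p[f\mid x^{1:t}]$ and $\operatorname{osc}f=\max f-\min f$.

**Definition 2.1 (Discrepancy).** A *coupling* is a random tuple $(x_1,\dots,x_n)$ in which each $x_i$ has law $p$. Its error on a function $f$ is

$$S(f)=\sum_{i=1}^n f(x_i)-n\,\mathbb E_pf .$$

For binary variables, the discrepancy $\hat p-p$ of [14] has coordinates $S(x^v)/n$.

Each sample must have the full joint law $p$, and correct coordinate marginals are not enough. This requirement makes Reinforce unbiased for every objective.

### 2.2 The Importance of Deferring Decisions

The obvious way to treat a sequential model is to generate one coordinate at a time and to anticorrelate the $n$ samples at each step. Call a coupling *stepwise* if, given the first $t-1$ coordinates of all samples, each $x_i^t$ has law $p(\cdot\mid x_i^{1:t-1})$. A two-state example defeats all such couplings.

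Fix an integer $D\ge2$ and put $\rho=2^{-1/D}$. The *survival kernel* sends $0$ to $0$, and sends $1$ to $1$ with probability $\rho$. Start from $1$ and apply it $D$ times. The last coordinate $x^D$ is a fair coin, so independent samples give $\operatorname{Var}S(x^D)=n/4$.

**Proposition 2.1.** *Every stepwise coupling of this chain has $\operatorname{Var}S(x^D)\ge n/4-n^2/D$.*

When $D\gg n$, deaths are too rare to be balanced within a step, and a later step cannot correct them without becoming biased. Our remedy is to leave a few samples undecided between several prefixes until later randomness is available to balance the decision.

### 2.3 Deferred Rounding

**Definition 2.2 (Feature system).** A *feature system of rank $r\ge1$* is a sequence of linear spaces $V_1,\dots,V_d$. Each $V_t$ consists of functions of $x^{1:t}$, contains the constants, and has dimension at most $r+1$. The system is *closed* if $g\in V_t$ implies $g_{t-1}\in V_{t-1}$ for every $t\ge2$.

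The sampler represents sample $i$ by a probability measure $\nu_i$ on prefixes. The sample is *pending* if $\nu_i$ is not a point mass.

> **Algorithm 1** Deferred rounding
>
> **Input:** $p$, $n$, a feature system of rank $r$, an integer $k>r$. Put $\kappa=k/(k-r)$.
>
> Set every $\nu_i$ to the point mass at the empty prefix.
>
> **for** $t=1,\dots,d$:
>
> 1. Extend every $\nu_i$ by one letter: $\nu_i(ya)\leftarrow\nu_i(y)\,p(a\mid y)$.
> 2. While at least $k$ samples are pending, apply a *joint move* to $k$ of them.
> 3. While some $\nu_i$ has more than $r+1$ atoms, apply a *single move* to it.
>
> **Output:** independent draws $x_i\sim\nu_i$.

In a *joint move*, choose two distinct atoms $y_i,y_i'$ of each of the $k$ measures. Transfer a signed amount $z_i$ of mass from $y_i'$ to $y_i$. The random vector $z$ satisfies

$$\sum_i z_i\big(g(y_i)-g(y_i'))=0\quad\text{for all }g\in V_t,\qquad \mathbb Ez=0,\qquad \mathbb E zz^\top\preceq\kappa\operatorname{diag}(\mathbb Ezz^\top).\tag{2}$$

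In a *single move*, add to $\nu_i$ a mean-zero random multiple of a signed measure on its support that annihilates $V_t$.

Appendix A.1 constructs both moves so that masses stay nonnegative and at least one atom disappears. The algorithm therefore makes at most $dq(n+kr)$ moves. A joint move is found from a semidefinite program of size $k$, or by linear algebra alone when $k=r+1$.

**Theorem 2.2.** *For every $p$, every feature system of rank $r$, every $k>r$ and every $n$, the output of Algorithm 1 has the following properties.*

*(a) Each $x_i$ has law $p$.*

*(b) For every $f$, $\operatorname{Var}S(f)\le\kappa\,n\operatorname{Var}_pf$.*

*(c) If $f$ depends only on $x^{1:t}$, then*

$$\operatorname{Var}S(f)\le\frac{\kappa(k-1)}4(\operatorname{osc}f)^2+\kappa n\sum_{s\le t}\min_{g\in V_s}\mathbb E_p(f_s-g)^2 .$$

*(d) If the system is closed, then almost surely $|S(g)|\le(k-1)\operatorname{osc}g$ for all $t$ and all $g\in V_t$.*

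The parameter $k$ trades balance against robustness. Taking $k=r+1$ gives the smallest bound in (d). Taking $k=2r$ gives $\kappa=2$, and larger $k$ brings $\kappa$ arbitrarily close to $1$. No choice of $k$ introduces bias. Part (c) covers features that only approximate the conditional expectations.

Three closed systems illustrate the theorem.

- **Independent bits.** Take $V_t=\operatorname{span}\{1,x^t\}$ and $k=2$. This recovers discrepancy at most $1/n$.
- **Markov chains on $m$ states**, possibly inhomogeneous. Let $V_t$ be all functions of $x^t$ and take $k=m$. Almost surely,
$$\max_{t\le d}\|\hat p_t-p_t\|_{\rm TV}\le\frac{m-1}{n},$$
where $p_t$ is the law of $x^t$ and $\hat p_t$ its empirical version. This is optimal up to a factor of four: one uniform variable with $m=2n$ already forces an error of $m/(4n)$. For the chain of Proposition 2.1, every count is within $1$ of its mean.
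- **Hidden Markov models with $m$ hidden states.** Let $V_t$ be spanned by the indicators of $x^t$ and the posterior probabilities of the current hidden state. Their conditional expectations are linear in the previous posterior, so the system is closed, with rank $m+q-2$.

### 2.4 General Graphical Models

A *Markov random field* on a graph $G$ is a distribution proportional to a product of nonnegative functions of cliques of $G$.

For an ordering $1,\dots,d$ of the vertices, let $\partial_t$ be the set of vertices $s\le t$ that have a neighbor after $t$. The *pathwidth* of $G$ equals the minimum of $\max_t|\partial_t|$ over all orderings [8]. Paths have pathwidth one, while trees can have arbitrarily large pathwidth.

We measure the difficulty of a graph by

$$\Delta_n(G)=\sup_{p}\ \inf_{\text{couplings}}\ \max_v\ \operatorname{Var}S(x^v),$$

where $p$ ranges over $\{0,1\}$-valued Markov random fields on $G$. Independent sampling shows that $\Delta_n(G)\le n/4$.

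**Theorem 2.3 (Dichotomy).**

*(a) Let $G$ have pathwidth at most $w$. For every Markov random field on $G$ with $q$ letters and every $n$, there is a coupling such that*

$$|S(g)|\le2q^{w+1}\ \text{ almost surely},\qquad\operatorname{Var}S(g)\le q^{w+1}$$

*for all $[0,1]$-valued functions $g$ of a clique. The same coupling has $\operatorname{Var}S(f)\le2n\operatorname{Var}_pf$ for every $f$. In particular, $\Delta_n(G)\le2^{w+1}$.*

*(b) If a class $\mathcal G$ of graphs has unbounded pathwidth, then for every $n$,*

$$\sup_{G\in\mathcal G}\Delta_n(G)=\frac n4 .$$

No intermediate rate occurs. Part (b) places no computational restriction on the sampler.

The obstruction is the survival kernel run on a tree. Let $T_D$ be the rooted tree of depth $D$ in which every internal vertex has $D^3$ children. Set the root to $1$ and apply the survival kernel independently along each edge. Every leaf is then a fair coin.

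The lower bound for this model also covers samplers that change the marginals and compensate with normalized weights.

**Proposition 2.4.** *Let $p$ be this distribution on $T_D$. Let $x_1,\dots,x_n$ be random configurations and let $\omega_1,\dots,\omega_n\ge0$ be random weights summing to one. Suppose that $\mathbb E\sum_i\omega_if(x_i)=\mathbb E_pf$ for every $f$. Then*

$$\operatorname*{avg}_{v\ \mathrm{leaf}}\ \mathbb E\Big(\sum_i\omega_ix_i^v-\frac12\Big)^2\ge\frac1{4n}-\frac4D .$$

Leaves make up at least a fraction $1-D^{-3}$ of the vertices. Hence, for fixed $n$ and $D\to\infty$, no coupling improves the criterion $\mathbb E\|\hat p-p\|^2$ of [14] by a fixed percentage.

Intuitively, an early death on a path can be offset by postponing a death in another sample. On a tree, that correction would have to be repeated in most branches. The law of large numbers inside each sample forbids this.

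The constants in Theorem 2.3(a) cannot be improved in order for general graphs, but they are much smaller for forests.

**Proposition 2.5.**

*(a) For every $w\ge1$ there is a binary Markov random field on a graph of pathwidth at most $w$ such that every coupling of $n=2^{w-1}$ samples satisfies*

$$\max_v|S(x^v)|\ge2^w/4\ \text{ almost surely},\qquad \max_v\operatorname{Var}S(x^v)\ge2^w/16 .$$

*(b) Let $G$ be a forest, and let $h\ge2$ be the largest height of a complete binary tree that is a minor of $G$. For a universal constant $c>0$,*

$$\frac{c\,h}{\log h}\le\sup_n\Delta_n(G)\le h+1 .$$

The model in (a) has a closed feature system of rank $2^w-1$ with $x^t\in V_t$ for all $t$. So the linear dependence on $r$ in Theorem 2.2(c) and (d), at $k=2r$, is also optimal. All proofs are in Appendix A.

### 2.5 Related Work

DBsurf [14] and ARMS [7] couple samples of independent coordinates, as does Latin hypercube sampling [13]. Rank-based Latin hypercube sampling for dependent inputs [15, 16] does not in general preserve the joint law at finite $n$. Wang and Wang [18] study scalar sequences with prescribed marginals whose sums stay close to their means.

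For sequential models, Array-RQMC [10] couples the transitions at each step, which is the kind of scheme that Proposition 2.1 limits. Arithmetic sampling [17] and QuasiMoTTo [11] stratify an arithmetic code of the whole sequence. This balances prefixes, but a late coordinate can be a union of exponentially many prefixes. We know of no earlier bound for exact samples that is uniform in both length and mixing, and of no characterization by the dependence graph.

The moves of Algorithm 1 have well-known sources. Rounding inside the kernel of a few constraints goes back to Beck and Fiala [4] and Bárány and Grinberg [3]. Its unbiased form is the cube method of Deville and Tillé [6]. The single move is a randomized form of recombination [12]. The covariance condition in (2), and Lemma A.1 up to its constant, come from Bansal and Garg [2] and Bansal [1]. Our upper bounds come from applying these moves to measures on growing prefixes while preserving a closed feature system. The lower bound uses the excluded forest theorem [5].

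## 3 Applications to Gradient Estimation

The samples of Algorithm 1 are dependent, so a leave-one-out baseline computed from them can be biased. We use plain Reinforce, which is unbiased by Theorem 2.2(a). In both applications the sampler does not depend on the objective.

### 3.1 Log-Linear Models

Let $p_\theta\propto\exp\langle\theta,\phi\rangle$, where each $\phi^j$ is a $[0,1]$-valued function of a clique in a graph of pathwidth at most $w$. The score is $\sigma=\phi-\mathbb E\phi$.

**Corollary 3.1.** *Under the coupling of Theorem 2.3(a), $\hat g=\frac1n\sum_if(x_i)\sigma(x_i)$ is unbiased for (1) for every $f$. Its standard deviation in coordinate $j$ satisfies*

$$\operatorname{sd}(\hat g^j)\le\min_{b\in\mathbb R}\left\{\sqrt{\frac2n}\ \operatorname{sd}_p\big((f-b)\sigma^j\big)+\frac{|b|\,q^{(w+1)/2}}n\right\}.$$

Up to a factor $\sqrt2$ and a term of order $1/n$, the estimator performs as if it knew the best baseline for each coordinate. The average score, which multiplies the baseline in LOORF, is at most $2q^{w+1}/n$ in absolute value in every coordinate.

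### 3.2 Markov Chains with Additive Rewards

Let $p_\theta$ be a Markov chain on $m$ states with $\theta\in\mathbb R^P$. Assume that its initial law and transitions are known and differentiable, with supports independent of $\theta$. Write $\sigma_t=\nabla_\theta\log p_\theta(x^{1:t})$.

**Corollary 3.2.** *There is a coupling with $\operatorname{Var}S(f)\le2n\operatorname{Var}_pf$ for every $f$ and with the following property. For all rewards $R_1,\dots,R_d$, the estimator $\hat g=\frac1n\sum_i\sum_tR_t(x_i^t)\,\sigma_t(x_i)$ is unbiased, and almost surely*

$$\Big|\hat g^j-\partial_{\theta_j}\mathbb E\sum_tR_t(x^t)\Big|\le\frac{2m(P+1)}n\sum_t\operatorname{osc}\big(R_t\sigma_t^j\big).$$

Here the whole gradient error has order $1/n$. The factor in front of the sum involves the numbers of states and parameters, and not the number of paths.

## 4 Conclusion

Discrepancy based sampling extends beyond independent coordinates with no bias, provided that a few decisions can be postponed. For classes of binary graphical models, a worst-case gain over independent sampling is possible exactly when the pathwidth is bounded, and the rate is then $1/n$.

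The sampler needs exact conditional probabilities and a sample size fixed in advance, and we have not evaluated it empirically. The logarithmic gap for forests remains open. Theorem 2.2(c) suggests trying learned features for models that have no small closed system.

## A Theory

### A.1 Eq. (2): Construction of the moves

**Lemma A.1.** *Let $L\subseteq\mathbb R^k$ be a subspace of dimension at least $k-r>0$, and let $\kappa=k/(k-r)$. There is a nonzero $U\succeq0$ with range in $L$ such that $U\preceq\kappa\operatorname{diag}U$.*

*Proof.* Let $\mathcal U$ be the compact convex set of matrices $U\succeq0$ with trace one and range in $L$. Suppose that $U-\kappa\operatorname{diag}U$ has a positive eigenvalue for every $U\in\mathcal U$. By the minimax theorem there is $Y\succeq0$ with

$$\min_{U\in\mathcal U}\langle Y,U-\kappa\operatorname{diag}U\rangle>0.$$

Adding a small multiple of the identity, we may assume $Y\succ0$. Put $\Lambda=\operatorname{diag}Y$. Taking $U$ proportional to $zz^\top$ gives $z^\top Yz>\kappa\,z^\top\Lambda z$ for all nonzero $z\in L$.

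The positive definite matrix $\Lambda^{-1/2}Y\Lambda^{-1/2}$ therefore has at least $k-r$ eigenvalues larger than $\kappa$. Its trace exceeds $\kappa(k-r)=k$. This is impossible, since its diagonal entries all equal one. ∎

**Joint move.** The first condition in (2) defines a subspace $L$ of codimension at most $r$, because constants impose no constraint. Write the matrix of Lemma A.1 as $U=\sum_au_au_a^\top$ with nonzero $u_a\in L$. If $k=r+1$, then $U=uu^\top$ works for any nonzero $u\in L$, by Cauchy–Schwarz.

Let $\alpha_a,\beta_a\in(0,\infty)$ be the largest numbers for which the transfers $\alpha_au_a$ and $-\beta_au_a$ keep all masses nonnegative. Choose $a$ with probability proportional to $1/(\alpha_a\beta_a)$. Then set $z=\alpha_au_a$ with probability $\beta_a/(\alpha_a+\beta_a)$, and $z=-\beta_au_a$ otherwise.

Given $a$, the vector $z$ has mean zero and second moment $\alpha_a\beta_au_au_a^\top$. Hence $\mathbb Ezz^\top$ is a positive multiple of $U$, and (2) holds. By maximality of $\alpha_a$ and $\beta_a$, an atom disappears.

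**Single move.** If $\nu_i$ has more than $r+1\ge\dim V_t$ atoms, some nonzero signed measure on its support annihilates $V_t$. It has total mass zero, so it takes both signs. Move along it to one of the two extreme feasible points, with the same mean-zero rule.

**Number of moves.** At the end of a stage there are at most $n+(k-1)r$ atoms. Extension multiplies their number by at most $q$, and each move removes one. This gives the bound $dq(n+kr)$.

### A.2 Theorem 2.2

*Proof.* For a function $h$ on $\mathcal A^d$, define during stage $t$

$$M_i(h)=\sum_y\nu_i(y)\,h_t(y).$$

By the tower property, the extension step leaves $M_i(h)$ unchanged. Regard the final draws as $n$ further moves, each replacing one $\nu_i$ by a point mass. Every move has conditional mean zero. Thus $M_i(h)$ is a martingale with boundedly many steps, which starts at $\mathbb E_ph$ and ends at $h(x_i)$. So $\mathbb Eh(x_i)=\mathbb E_ph$ for all $h$, which proves (a).

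Write $\delta M_i$ for the increment in one move. In a joint move, $\delta M_i(h)=z_i(h_t(y_i)-h_t(y_i'))$ for the chosen samples and zero for the others. Therefore (2) gives

$$\mathbb E\Big[\Big(\sum_i\delta M_i(h)\Big)^2\,\Big|\,\text{past}\Big]\le\kappa\sum_i\mathbb E\big[(\delta M_i(h))^2\mid\text{past}\big].\tag{3}$$

Every other move changes only one sample, so it also satisfies (3).

Martingale increments are orthogonal. Summing (3) over all moves with $h=f$ gives

$$\operatorname{Var}S(f)\le\kappa\sum_i\operatorname{Var}f(x_i),$$

which is (b).

For (c), first consider a stage $s\le t$ and fix $g\in V_s$. All moves in this stage preserve $\sum_iM_i(g)$. Hence the increments of $\sum_iM_i(f)$ equal those of $\sum_iM_i(f_s-g)$. By (3), their expected squares sum to at most $\kappa$ times the total expected quadratic variation of the $n$ martingales $M_i(f_s-g)$. That bound is

$$\kappa n\operatorname{Var}_p(f_s-g)\le\kappa n\,\mathbb E_p(f_s-g)^2 .$$

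Next let $\nu_i^{(t)}$ be the measures at the end of stage $t$. Conditionally on the history up to that point, $x_i^{1:t}$ has law $\nu_i^{(t)}$, again by the martingale property. By (3), the moves after stage $t$ contribute at most

$$\kappa\,\mathbb E\sum_i\operatorname{Var}_{\nu_i^{(t)}}f .$$

At most $k-1$ of these variances are nonzero, and each is at most $(\operatorname{osc}f)^2/4$. Adding the contributions proves (c).

For (d), let $g\in V_t$. Closedness gives $g_s\in V_s$ for every $s\le t$. Hence no move up to the end of stage $t$ changes $\sum_iM_i(g)$, and

$$\sum_i\int g\,d\nu_i^{(t)}=n\,\mathbb E_pg .$$

It follows that

$$S(g)=\sum_i\Big(g(x_i^{1:t})-\int g\,d\nu_i^{(t)}\Big).$$

The prefix $x_i^{1:t}$ lies in the support of $\nu_i^{(t)}$. So a term vanishes unless sample $i$ is pending at the end of stage $t$. There are at most $k-1$ such samples, and each term is at most $\operatorname{osc}g$ in absolute value. ∎

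### A.3 Propositions 2.1 and 2.4

We have $1-\rho\le1/D$ and $0\le2\rho-1=\rho^2-(1-\rho)^2$. Since $u\mapsto u^D$ is $D$-Lipschitz on $[0,1]$,

$$(2\rho-1)^D\ge\rho^{2D}-D(1-\rho)^2\ge\frac14-\frac1D .\tag{4}$$

Both proofs use the inequality $ab\ge a+b-1$ for $a,b\in\{0,1\}$.

*Proof of Proposition 2.1.* For $i\ne j$, the stepwise property gives

$$\mathbb E[x_i^tx_j^t\mid\text{past}]\ge(2\rho-1)\,x_i^{t-1}x_j^{t-1}.$$

By (4), $\operatorname{Cov}(x_i^D,x_j^D)\ge-1/D$. Each $x_i^D$ has variance $1/4$, and summing over pairs gives the claim. ∎

*Proof of Proposition 2.4.* For a configuration $x$ and an internal vertex $u$, define

$$\zeta_u(x)=\operatorname*{avg}_{c\text{ child of }u}x^c-\rho\,x^u,\qquad Z(x)=\sum_{\ell=0}^{D-1}\ \operatorname*{avg}_{u\text{ at depth }\ell}|\zeta_u(x)| .$$

Under $p$, the $D^3$ children of $u$ are independent given $x^u$. Hence $\mathbb E_p\zeta_u^2\le(1-\rho)/D^3\le D^{-4}$, and so $\mathbb E_pZ\le1/D$.

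Let $x,y$ be any two configurations with root value $1$. For every internal vertex $u$,

$$\operatorname*{avg}_{c\text{ child of }u}x^cy^c\ge(2\rho-1)\,x^uy^u-|\zeta_u(x)|-|\zeta_u(y)| .$$

If $x^u=y^u=1$, this follows from $x^cy^c\ge x^c+y^c-1$. Otherwise the right side is nonpositive. Averaging over each level, iterating from the root and using (4), we obtain

$$\operatorname*{avg}_{v\text{ leaf}}x^vy^v\ge\frac14-\frac1D-Z(x)-Z(y).$$

Iterating the definition of $\zeta_u$ in the same way gives $|\operatorname{avg}_{v\text{ leaf}}x^v-\frac12|\le Z(x)$, and likewise for $y$. Combining these estimates,

$$\operatorname*{avg}_{v\text{ leaf}}\Big(x^v-\frac12\Big)\Big(y^v-\frac12\Big)\ge-\frac1D-\frac32\big(Z(x)+Z(y)\big).\tag{5}$$

By unbiasedness, every sample of positive weight lies in the support of $p$ almost surely, so its root value is $1$. Expand the square and apply (5) to the terms with $i\ne j$. Since the weights are nonnegative and sum to one,

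$$\operatorname*{avg}_{v\text{ leaf}}\Big(\sum_i\omega_ix_i^v-\frac12\Big)^2\ge\frac14\sum_i\omega_i^2-\frac1D-3\sum_i\omega_iZ(x_i).$$

Finally, $\sum_i\omega_i^2\ge1/n$ and $\mathbb E\sum_i\omega_iZ(x_i)=\mathbb E_pZ\le1/D$. ∎

### A.4 Theorem 2.3

*Proof of (a).* Order the vertices so that $|\partial_t|\le w$ for all $t$, and put $\partial_0=\emptyset$. Let $B_t=\partial_{t-1}\cup\{t\}$, and let $V_t$ be all functions of the coordinates in $B_t$. This is a feature system of rank $r=q^{w+1}-1$.

Any factor that involves a vertex $\ge t$ involves no earlier vertices outside $\partial_{t-1}$. So the law of $x^t$ given $x^{1:t-1}$ depends only on the coordinates in $\partial_{t-1}$. Since $\partial_{t-1}\subseteq B_{t-1}$, the system is closed.

A clique whose last vertex is $t$ is contained in $B_t$, so every function of that clique belongs to $V_t$. Apply Theorem 2.2 with $k=2r$ and $\kappa=2$. Part (d) gives $|S(g)|\le2r-1$. In part (c) the sum vanishes, which gives $\operatorname{Var}S(g)\le r$. Part (b) gives the bound for general $f$. ∎

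*Proof of (b).* Suppose first that $T_D$ is a minor of $G$. Then $G$ contains disjoint connected sets $C_u$, one for each vertex $u$ of $T_D$, with an edge between $C_u$ and $C_v$ whenever $uv$ is an edge of $T_D$. Define a field on $G$ as follows:

- Place equality constraints on the edges inside each $C_u$.
- For each edge $uv$ of $T_D$, place the survival kernel on one edge between $C_u$ and $C_v$.
- Fix the set of the root to $1$ and all unused vertices to $0$.

The common values of the sets $C_u$ have the law in Proposition 2.4. Applying that proposition with $\omega_i=1/n$ gives

$$\Delta_n(G)\ge\frac n4-\frac{4n^2}D .\tag{6}$$

The excluded forest theorem [5] states that, for every forest $F$, every graph of pathwidth at least $|V(F)|-1$ contains $F$ as a minor. Hence, for every $D$, some $G\in\mathcal G$ satisfies (6). Let $D\to\infty$ and recall that $\Delta_n(G)\le n/4$. ∎

**Remark.** Part (b) remains true for strictly positive pairwise fields. Replace the zeros in the factors above by $\eta>0$ and let $\eta\to0$. For fixed $G$ and $n$, the optimal variance is continuous in $p$. Indeed, a coupling for $p'$ becomes a coupling for $p$ after changing each sample with probability $\|p-p'\|_{\rm TV}$.

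### A.5 Proposition 2.5

*Proof of (a).* Let $m=2^w$. Take a clique of $w$ vertices carrying a uniform $y\in\{0,1\}^w$. For each $A\subseteq\{0,1\}^w$, add a vertex adjacent to the whole clique and carrying $x^A=\mathbf 1\{y\in A\}$.

Ordering the clique first shows that the pathwidth is at most $w$. In this order, the spaces of all functions of $x^{1:t}$ form a closed system of rank $m-1$.

Let $N_y$ be the number of samples whose clique has value $y$. Since $n=m/2$, some set $A$ of size $m/2$ contains all observed values. For that set, $S(x^A)=n-n/2=m/4$.

For every $A$ we have $S(x^A)=\sum_{y\in A}(N_y-\frac12)$, and the sum over all $y$ is zero. Averaging over all subsets gives

$$\operatorname*{avg}_AS(x^A)^2=\frac14\sum_y\Big(N_y-\frac12\Big)^2\ge\frac m{16}.$$

Taking expectations gives the variance bound. ∎

*Proof of (b).* For the upper bound, root each component and define the Strahler number $\tau$. Leaves have $\tau=0$. An internal vertex gets the largest value among its children, plus one if that value is attained at least twice. By induction, the subtree at $u$ contains a complete binary tree of height $\tau(u)$ as a rooted minor. Hence $\tau\le h$.

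Order each component in depth-first preorder, always visiting a child of largest $\tau$ last. A vertex of $\partial_t\setminus\{t\}$ is an ancestor of $t$ at which the path to $t$ does not take the last child. The value of $\tau$ drops at each such step and never increases along the path. So there are at most $h$ such vertices.

Let $V_t$ be spanned by $1$ and the coordinates $x^v$ for $v\in\partial_t\cup\{t\}$. This system has rank $h+1$. The conditional mean of $x^t$ given $x^{1:t-1}$ is constant if $t$ is a root. Otherwise it is an affine function of its binary parent, which lies in $\partial_{t-1}$. Also $\partial_t\setminus\{t\}\subseteq\partial_{t-1}$, so the system is closed. Theorem 2.2(c) with $k=2(h+1)$ gives $\Delta_n(G)\le h+1$.

For the lower bound, let $D$ be the largest power of two with $3D\log_2D\le h$. Contracting blocks of $3\log_2D$ levels of a complete binary tree produces $T_D$. If $D\ge32$, then (6) with $n=D/32$ gives

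$$\Delta_n(G)\ge D/256\ge c\,h/\log h .$$

The remaining values of $h$ are bounded, and they are covered by $\Delta_1(G)=1/4$. ∎

### A.6 Corollaries 3.1 and 3.2

*Proof of Corollary 3.1.* Unbiasedness follows from the exact marginals. For any $b$,

$$n(\hat g^j-\mathbb E\hat g^j)=S\big((f-b)\sigma^j\big)+b\,S(\phi^j).$$

Apply the triangle inequality in $L^2$ and the two variance bounds of Theorem 2.3(a). ∎

*Proof of Corollary 3.2.* Let $V_t$ be spanned by the functions $g(x^t)$ and $g(x^t)\sigma_t^j$, over all $g$ and $j$. This is a system of rank $r=m(P+1)-1$.

By the Markov property, $\sigma_t=\sigma_{t-1}+u_t(x^{t-1},x^t)$ for some function $u_t$. Therefore

$$\mathbb E[g(x^t)\sigma_t^j\mid x^{1:t-1}]=\sigma_{t-1}^j\,\mathbb E[g(x^t)\mid x^{t-1}]+\mathbb E[g(x^t)u_t^j\mid x^{t-1}],$$

which lies in $V_{t-1}$. So does $\mathbb E[g(x^t)\mid x^{1:t-1}]$, and the system is closed.

Each $R_t\sigma_t^j$ belongs to $V_t$ and has mean $\partial_{\theta_j}\mathbb ER_t(x^t)$. Apply Theorem 2.2(a), (b) and (d) with $k=2r$, and sum over $t$. ∎
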